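# The rank of Weak Collocation Regression: reveal generic polynomial dynamics from any initial distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

The Weak Collocation Regression (WCR) method learns a stochastic differential equation from unpaired snapshots by solving a linear system, and its error estimate assumes that this system has full column rank. In this work, we ask for which dynamics the assumption holds whatever the initial distribution and however large the polynomial dictionary. In every dimension $d\ge2$, it holds for almost every dissipative polynomial drift of degree at least three with additive noise, unless the data are stationary. In the stationary case the only unidentified quantity is the unit of time, so WCR still recovers the rotational part of the drift. Both facts follow from a rigidity theorem: a non-stationary density of such a process, taken at any one positive time, solves no linear second-order equation with polynomial coefficients. The proof uses the tails of the density to attach an involutive variety to its equations, and classifies these varieties for a generic Freidlin–Wentzell Hamiltonian. Examples show that neither nonlinearity nor genericity can be dropped.

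## 1 Introduction

In many experiments a population is sampled at several times, but no individual is followed. Lu *et al.* [1] proposed the WCR method for such aggregate data. They test the Fokker–Planck (FP) equation against Gaussian kernels, expand the drift and the diffusion matrix in a polynomial dictionary, and solve a linear regression. Their error estimate assumes that the limiting regression matrix has full column rank and a bounded pseudoinverse. They observe full rank in experiments and note that it is hard to guarantee.

The difficulty is real, since different dynamics can have the same marginals [2]. Guan *et al.* characterized the initial laws that identify all linear equations with additive noise, and showed that almost every such equation is identifiable within that class [3]. For gradient drifts with scalar noise, non-stationary marginals suffice, again within the class [4]. For known diffusion, Nguyen and Malysheva proved that the FP equation at $d$ generic Gaussian snapshots determines a polynomial drift of any degree, and that fewer do not [5]. Yu and Li proved that a smooth elliptic equation with Lipschitz coefficients is identified by its marginals on a time interval, for a comeager set of initial densities [6]. Boullé *et al.* obtained a zero–one law over the inputs of general dictionary regressions [7]. For stationary data, Schwank and Drton proved uniqueness of the drift under graphical and convexity conditions [8].

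Thus the available guarantees restrict the structure of the competing models or require suitable data. However, a WCR dictionary contains nonlinear, non-gradient and variable-diffusion terms, and the initial law is seldom under our control. In this work, we ask whether there are dynamics for which *no* transient initial law is bad. We show that almost all dissipative nonlinear polynomial dynamics have this property. The result has three features.

1. **Arbitrary data.** The exceptional null set concerns only the top-degree part of the drift. It does not depend on the initial law, the observation times or the dictionary.
2. **One instant.** The weak form at a single non-stationary time already has full rank, with as many kernels as unknowns. This holds for drift and diffusion dictionaries of every degree.
3. **Stationary data.** At equilibrium the kernel of the matrix is exactly the line through the true coefficients. That line can be estimated from $N$ samples at rate $N^{-1/2}$.

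## 2 Methodology

We consider the equation
$$dX_t=\mu(X_t)\,dt+\sigma\,dW_t,\qquad X_t\in\mathbb R^d, \tag{1}$$
with diffusion matrix $D=\frac12\sigma\sigma^T$, generator $\mathcal L=\mu\cdot\nabla+D:\nabla^2$ and FP operator $\mathcal L^*$.

**Assumption 1.**

1. $D$ is constant and positive definite. The drift $\mu$ is a polynomial of odd degree $m\ge3$, and its homogeneous part $b$ of degree $m$ satisfies $x\cdot b(x)<0$ for $x\neq0$.
2. $d\ge2$, and the coefficients of $b$ are algebraically independent over the field $\mathbb Q(D)$ generated by the entries of $D$.

For fixed $D$, part 1 describes an open set of $b$. Part 2 removes countably many algebraic hypersurfaces, hence a Lebesgue null set. The lower-order terms of $\mu$ are arbitrary.

Under part 1, the function $w=e^{\epsilon|x|^{m+1}}$ satisfies $\mathcal Lw\le C-w$ for small $\epsilon>0$. We recall the standard consequences [9, 10].

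**Lemma 1.** *Under Assumption 1(1), the solution of (1) does not explode. For any initial law and $t>0$, it has a smooth positive density $p_t$, and $\partial_tp_t=\mathcal L^*p_t$. Exactly one probability density $\pi$ solves $\mathcal L^*\pi=0$. It is invariant, $\int e^{\epsilon|x|^{m+1}}\pi\,dx<\infty$, and $p_t\to\pi$ in $L^1$.*

By a *snapshot* we mean any such $p_t$ with $t>0$. In particular, $\pi$ is a snapshot.

### 2.1 Turn the rank condition into a differential equation

A *dictionary* is an injective linear family of operators
$$\mathcal L_\zeta=\mu_\zeta(x)\cdot\nabla+D_\zeta(x):\nabla^2,\qquad\zeta\in\mathbb R^n,$$
with polynomial coefficients, containing $\mathcal L=\mathcal L_{\zeta^\star}$. The matrix $D_\zeta$ is symmetric, so $D_{ij}$ and $D_{ji}$ count as one unknown. It need not be positive.

Let $\phi$ be a centered nondegenerate Gaussian density, and put $\psi_j=\phi(\cdot-\rho_j)$ for $1\le j\le M$. The weak form of the FP equation is $\frac d{dt}\int\psi_jp_t=(B[p_t]\zeta^\star)_j$, where
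$$(B[p]\zeta)_j=\int p\,\mathcal L_\zeta\psi_j\,dx=(\phi*\mathcal L_\zeta^*p)(\rho_j). \tag{2}$$
For a linear multistep method with weights $\beta_l$, the limiting WCR matrix $\overline A$ stacks the blocks $\sum_l\beta_lB[p_{t_{i+l}}]$. By (2), its rank is governed by the equations with polynomial coefficients that a snapshot can solve.

### 2.2 Bound the temporal derivatives

The operator $\mathcal L^*$ has unbounded coefficients. Nevertheless, strong dissipation keeps the relative rate of change of a snapshot bounded.

**Lemma 2.** *Under Assumption 1(1), every snapshot $p$ satisfies*
$$C^{-1}\pi\le p\le C\pi,\qquad |(\mathcal L^*)^kp|\le C_k\,p\quad(k\ge1).$$

This is an estimate of intrinsic ultracontractivity type [11, 12]. Appendix A gives a direct proof.

### 2.3 Read the symbol of an operator from the tails

Give $x_i$ weight $1$, and give $\partial_i$ and $\xi_i$ weight $m$. For an operator $T=\sum_\beta t_\beta(x)\partial^\beta$ with rational coefficients, set
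$$\operatorname{wt}T=\max_\beta(\deg t_\beta+m|\beta|),\qquad \deg(f/g)=\deg f-\deg g.$$
Its *symbol* $\operatorname{sym}T$ is the part of top weight, with $\partial$ replaced by $-\xi$. The symbol of $\mathcal L^*$ is the Freidlin–Wentzell Hamiltonian of the leading drift,
$$H(x,\xi)=\xi^TD\xi+b(x)\cdot\xi .$$

Write $\{F,G\}=F_\xi\cdot G_x-F_x\cdot G_\xi$ and $X_H=\{H,\cdot\}$. A subvariety of $\mathbb C^{2d}$ is *involutive* if its ideal is closed under this bracket. It is *homogeneous* if it is invariant under $(x,\xi)\mapsto(sx,s^m\xi)$.

**Lemma 3.** *Under Assumption 1, $H$ is irreducible. The only irreducible homogeneous involutive subvarieties of $\{H=0\}$ are $\{\xi=0\}$ and $\{H=0\}$.*

Bernstein and Lunts used results of this kind to construct non-holonomic modules over the Weyl algebra [13, 14], and Pereira proved one for the symbols of generic vector fields [15]. Our $H$ belongs to neither of those generic families. The proof in Appendix B borrows from these works the idea of studying a non-resonant singular point. Applied to the Laplace transform of a snapshot, Lemma 3 gives the following.

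**Lemma 4.** *Under Assumption 1, let $p$ be a snapshot and $T\ne0$ an operator with rational coefficients. Suppose that, away from the poles, either $Tp=0$, or $\operatorname{wt}T>0$ and $|Tp|\le Cp$. Then $H$ divides $\operatorname{sym}T$ in $\mathbb C(x)[\xi]$.*

### 2.4 Determine the rank of the regression model

Our main result describes all second-order polynomial equations of a snapshot.

**Theorem 1.** *Let Assumption 1 hold, and let $p$ be the density of (1) at any positive time, from any initial law. Let $Q\neq0$ be a linear differential operator of order at most two with polynomial coefficients. If $Qp=0$, then*
$$p=\pi\quad\text{and}\quad Q=r(x)\,\mathcal L^*$$
*for a polynomial $r$. If moreover $Q=\mathcal L_\zeta^*$ for some dictionary, then $r$ is constant.*

Apply this to the difference of two FP operators. If the initial law is not $\pi$, then no other polynomial drift and polynomial diffusion matrix, of any degrees, produce the same marginals on $[0,T]$. If it is $\pi$, only the pairs $(c\mu,cD)$ do.

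**Theorem 2.** *Let Assumption 1 hold. Fix an initial law and a dictionary with $n$ unknowns, and draw $M\ge n$ kernel centers from a joint density. Each of the following holds almost surely.*

*(a) Given $0<t<t'$ with $p_t\ne\pi$, both $B[p_t]$ and the trapezoidal block $\frac12(B[p_t]+B[p_{t'}])$ have rank $n$.*

*(b) Suppose that the initial law is not $\pi$ and that $\sum_l\beta_l\neq0$. On uniform grids of $[0,T]$ with small step $\Delta t$, the matrix $\overline A$ has rank $n$, and $\|\overline A^\dagger\|_\infty$ is bounded independently of $\Delta t$.*

*(c) We have $\ker B[\pi]=\mathbb R\zeta^\star$. Let $\widehat B$ be the empirical version of $B[\pi]$ from $N$ independent samples, and let $\hat\zeta$ minimize $|\widehat B\zeta|$ over unit vectors. Then, given the centers,*
$$\mathbb E\,\operatorname{dist}(\hat\zeta,\mathbb R\zeta^\star)\le C/\sqrt N .$$

Lemma 4 and both theorems are proved in Appendix C.

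**Remark 1.** Part (b) proves the rank and pseudoinverse hypotheses in [1, Assumption 1(3)–(4)] for these dynamics. The Latin hypercube centers used there have a joint density.

**Remark 2.** For $\pi$, the restriction on the order is unnecessary. Any polynomial operator can be written as $R\mathcal L^*+Q'$, with $Q'$ of order at most one in $\partial_d$. If it annihilates $\pi$, Lemma 4 forces $Q'=0$. Thus every linear polynomial equation for $\pi$ follows from the FP equation. In particular, $\pi$ is not the exponential of a polynomial, a property shown for specific drifts in [16].

## 3 Examples

We examine analytically the test problems of [1]. They do not satisfy Assumption 1(2), and they show what can happen on the exceptional set.

### 3.1 One-dimensional problem

For $d=1$, the operator $\partial\circ r(x)(D\partial-\mu)$ annihilates $\pi$ for every polynomial $r$. Hence Theorem 2(c) needs $d\geq2$. The transient statements survive without any genericity.

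**Proposition 1.** *Let $d=1$ and let Assumption 1(1) hold. If $p\ne\pi$ is a snapshot and $\mathcal L_\zeta^*p=0$, then $\zeta=0$. Consequently Theorem 2(a) and (b) hold.*

The proof is in Appendix D. It covers the cubic and quintic problems with constant noise in [1].

### 3.2 Multi-dimensional double-well problem

Let $\mu_i=x_i-x_i^3$, with any constant $D>0$. Take a dictionary in which $\mu_{\zeta,i}$ is a polynomial in $x_i$ and $D_\zeta$ is constant. Suppose that $\mathcal L_\zeta^*p=0$ and that no one-dimensional marginal of $p$ is stationary.

Each coordinate solves a one-dimensional equation. Integrating out the other variables and using Proposition 1 gives $\mu_{\zeta,i}=0$ for every $i$. The remaining equation $D_\zeta:\nabla^2p=0$ gives $D_\zeta=0$ by the Fourier transform. So this dictionary has full rank in every dimension.

### 3.3 Two-dimensional Sombrero problem

Let $\mu=10x-4|x|^2x$ and $\sigma=I$. From a rotation-invariant initial law, $(x_1\partial_2-x_2\partial_1)p_t=0$ for all $t$. The drift $(-x_2,x_1)$ then lies in the kernel of $\overline A$, for all times and all kernels. So genericity cannot be dropped.

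An arbitrarily small perturbation repairs this for all initial laws at once. Add $\delta e^{\sqrt q}$ to the eight cubic coefficients, where $q$ runs through the first eight primes and $\delta\neq0$ is small and rational. Assumption 1 then holds by the Lindemann–Weierstrass theorem.

### 3.4 Linear problem

For a linear drift and a Gaussian initial law, each snapshot is Gaussian. It is therefore annihilated by the FP operator of some Ornstein–Uhlenbeck process. Hence Theorem 1 fails for every linear drift.

## 4 Conclusion

In this work, we determined the rank of WCR for almost every dissipative nonlinear polynomial drift with additive noise. The rank is full for every transient initial law and drops by exactly one at equilibrium. In comparison with [3, 4], the competing models need not be linear or of gradient type. In comparison with [5, 6], no richness condition on the data is required, and one instant suffices. In exchange, our competing models are polynomial, while [6] allows general smooth ones.

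Some limitations remain. The constants are not explicit, and we make no claim about their growth with the dimension or the dictionary. Full rank does not remove the quadrature bias of a coarse time grid. Assumption 1(2) is sufficient, but we do not know the exact exceptional set. True dynamics with state-dependent noise are left for future work.

# Appendix

## A Estimates of the snapshots

We prove Lemma 2. Let $P_s$ be the Markov semigroup, fix $k\ge0$ and $f\in C_c^\infty$, and write $\|f\|=\int|f|\pi$. In Steps 1–3, constants do not depend on $f$ or on the large radius $R$.

**Step 1: Estimate inside a ball.** Near a point of $\{|x|\le R+1\}$, rescale space by $R^{-m}$ and time by $R^{-2m}$. The rescaled operators $\mathcal L$ and $\mathcal L^*$ are uniformly elliptic, with coefficients bounded in every $C^l$ norm uniformly in $R$.

The elliptic Harnack inequality, along a chain of $O(R^{m+1})$ balls from the origin, gives $\pi\ge e^{-CR^{m+1}}$ on this set. The function $u(s)=P_sf$ satisfies $\partial_su=\mathcal Lu$, $\partial_s^ku=P_s\mathcal L^kf$ and $\|u(s)\|\le\|f\|$. Interior parabolic estimates bound $\partial_s^ku$ by a power of $R$ times the $L^1$ norm of $u$ on a backward cylinder of the above size. Hence
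$$|P_s\mathcal L^kf(x)|\le e^{C_0R^{m+1}}\|f\|\qquad(|x|\le R,\ s>R^{-2m}). \tag{3}$$

**Step 2: Estimate the time spent outside.** For large $|x|$ we have $\mathcal L(-|x|^{1-m})\le-c$. On $\{|x|\ge R\}$, put
$$w=\exp\big(\epsilon R^{2m}(R^{1-m}-|x|^{1-m})\big),\qquad 0<\epsilon\le1.$$
Then $1\le w\le e^{R^{m+1}}$ and $\mathcal Lw\le(-c\epsilon+C\epsilon^2)R^{2m}w$. Take $\epsilon$ small. Optional stopping shows that the hitting time $\tau$ of $\{|x|\le R\}$ satisfies
$$\sup_x\mathbb P_x(\tau>1/R)\le\exp(R^{m+1}-c_1R^{2m-1}). \tag{4}$$

**Step 3: Iterate.** Let $v(s)=\|P_s\mathcal L^kf\|_\infty$, which is at most $\|\mathcal L^kf\|_\infty$. By (3), (4) and the strong Markov property, for $s>1/R+R^{-2m}$,
$$v(s)\le e^{C_0R^{m+1}}\|f\|+e^{R^{m+1}-c_1R^{2m-1}}\,v(s-1/R).$$

Start at $s=t$ and apply this successively with $R_j=2^jR_0$. For large $R_0$, all times remain above $t/2$. Since $2m-1>m+1$, we can also ensure that the second exponential at stage $j$ is at most $\frac12e^{-C_0R_{j+1}^{m+1}}$. Summing gives $v(t)\le(e^{C_0R_0^{m+1}}+1)\|f\|$.

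Integrating over the initial law yields $|\int f\,(\mathcal L^*)^kp_t|\le C\int|f|\pi$. That is, $|(\mathcal L^*)^kp_t|\le C\pi$.

**Step 4: Bound the density from below.** The case $k=0$ gives $\|P_tf\|_\infty\le C\|f\|$. Choose a closed ball $O$ whose complement has $\pi$-measure at most $1/(2C)$. For $f\ge0$,
$$\int f p_{2t}\ge\min_O\frac{p_t}{\pi}\int_O(P_tf)\,\pi\ge\frac12\min_O\frac{p_t}{\pi}\int f\pi .$$
Thus $p_{2t}\ge c\pi$. Since $t>0$ was arbitrary, Lemma 2 follows. ∎

## B Geometry of the zero-energy surface

We prove Lemma 3. Let $\mathcal P$ be the vector space of complex pairs $(D,b)$, with $D$ symmetric and $b$ homogeneous of degree $m$.

The statement is invariant under $(x,\xi)\mapsto(gx,g^{-T}\xi)$, which replaces $(D,b)$ by $(gDg^T,\,g\,b\circ g^{-1})$. Choose the entries of $g$ algebraically independent over $\mathbb Q(D,b)$. Since $g\mapsto gDg^T$ is dominant, we may then assume that all coordinates of $(D,b)$ are algebraically independent over $\mathbb Q$. Counting transcendence degrees gives the following principle.

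> **(G)** Let $\mathcal S\to\mathcal P$ be defined over $\mathbb Q$, with $\mathcal S$ irreducible and $\dim\mathcal S=\dim\mathcal P$. A point above our pair $(D,b)$ lies in no proper subvariety of $\mathcal S$ defined over $\mathbb Q$.

A nontrivial factorization of $H$ would have two factors of degree one in $\xi$, with constant linear parts. One factor would vanish at $\xi=0$, which would force $b$ to have a constant direction. So $H$ is irreducible.

Let $Z\ne\{\xi=0\}$ be a variety as in the lemma. Involutivity implies that $\dim Z\ge d$ and that $X_H$ is tangent to $Z$. The field $E=x\cdot\partial_x+m\xi\cdot\partial_\xi$ is tangent by homogeneity. We must show that $\dim Z=2d-1$.

**Step 1: Find a nonzero point of $Z$ where $X_H=\kappa E$.** We use Bott's vanishing argument [17]. Suppose there is no such point, and put $k=\dim Z-1\ge1$.

Choose a Hermitian metric on $\mathbb C^{2d}\setminus0$ invariant under the weighted $\mathbb C^*$-action. Where $E$ and $X_H$ are independent, let $\theta$ be the $(1,0)$-form of least norm with $\theta(E)=1$ and $\theta(X_H)=0$. It is smooth and invariant. Both fields are holomorphic, so their contractions with $\bar\partial\theta$ vanish. Hence $(\bar\partial\theta)^k=0$ on the regular part of $Z\setminus 0$.

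Put $\Phi(x,w)=(x,w_1^m,\dots,w_d^m)$, and let $Y\subset\mathbb P^{2d-1}$ be a $k$-dimensional component of the projectivization of $\Phi^{-1}(Z)$. The form $\Phi^*\theta-\partial\log(|x|^2+|w|^2)$ descends to a smooth $(1,0)$-form $\alpha$ near $Y$. Therefore $(\Omega+\bar\partial\alpha)^k=0$ on $Y$, where $\Omega$ is a nonzero multiple of the Fubini–Study form.

This power differs from $\Omega^k$ by $\bar\partial\beta$, with $\beta$ of type $(k,k-1)$, and $\bar\partial\beta=d\beta$ on $Y$. Stokes' theorem for analytic varieties gives $\int_Y\Omega^k=0$. This contradicts $\deg Y>0$.

**Step 2: Show that the point is non-resonant.** At this point $x\ne0$, since otherwise $D\xi=0$. After permuting and scaling, $x_d=1$. Put $d'=d-1$, and use coordinates $(y,u,\eta)\in\mathbb C^{d'}\times\mathbb C\times\mathbb C^{d'}$ on $\{x_d=1\}$:
$$x=(y,1),\qquad\xi=(\eta,\,(m+1)u-y\cdot\eta).$$
Then $H$ becomes
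$$h=\xi^TD\xi+a(y)\cdot\eta+c(y)u,$$
where $a_i=b_i-y_ib_d$ and $c=(m+1)b_d$. Our point satisfies
$$h=0,\qquad h_\eta=0,\qquad h_y+h_u\eta=0, \tag{5}$$
and $h_u=(m+1)\kappa$ there.

If $h_u\ne0$, then $\Sigma=\{h=0\}$ is locally a graph $u=G(y,\eta)$, with symplectic form $\omega=d\eta\wedge dy$. On $\Sigma$ we have the vector field
$$V=\frac{E-X_H/H_{\xi_d}}{m+1}=G_\eta\cdot\partial_y+(\eta-G_y)\cdot\partial_\eta .$$
It vanishes at the point, and the Lie derivative of $\omega$ along $V$ is $\omega$. So the eigenvalues of its linear part come in pairs $\lambda_i,1-\lambda_i$. We claim:

- (i) $h_u\neq0$;
- (ii) $1,\lambda_1,\dots,\lambda_{d'}$ are linearly independent over $\mathbb Q$;
- (iii) every Lagrangian plane invariant under the linear part is a graph over $y$.

Equations (5) are linear in $(D,b)$. If $(u,\eta)=0$, they reduce to the $d'$ independent equations $a(y)=0$. If $(u,\eta)\ne0$, all $2d'+1$ equations are independent. Indeed, $\xi\neq0$, so varying $D$ and $b(x)$ prescribes $H_\xi$ and $h=\xi\cdot H_\xi-\xi^TD\xi$ freely. Varying the first derivatives of $b(\cdot,1)$ then prescribes $h_y$.

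In both cases the number of equations equals the dimension of the set of points $(y,u,\eta)$ considered. So the solutions $(D,b,y,u,\eta)$ form two vector bundles, each irreducible of dimension $\dim\mathcal P$.

The failure of (i) is a closed condition over $\mathbb Q$. Given (i), so is each rational relation in (ii), taken over all labelings of the eigenvalues. So is the failure of (iii), because the Lagrangian Grassmannian is projective. By (G), one example in each bundle proves the claim.

Take $D=\operatorname{diag}(1,\dots,1,0)$, $c=-1$ and $y=0$, with any $\lambda_i$ as in (ii).

- In the first bundle, take $a_i=\lambda_iy_i$.
- In the second, take $\eta_i=1$, $u=-d'$ and $a_i=-2+y_i+\frac14\lambda_i(1-\lambda_i)y_i^2$.

The linear part of $V$ splits into blocks in $(y_i,\eta_i)$, respectively
$$\begin{pmatrix}\lambda_i&2\\0&1-\lambda_i\end{pmatrix},\qquad\begin{pmatrix}1&2\\-\frac12\lambda_i(1-\lambda_i)&0\end{pmatrix}.$$
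Both have eigenvalues $\lambda_i,1-\lambda_i$, and every eigenvector has a nonzero first entry. An invariant Lagrangian plane takes one eigenvector from each block. This proves (i)–(iii).

**Step 3: Find a nonzero formal solution inside $Z$.** By (i), $X_H$ is transverse to $\Sigma$ in $\{H=0\}$. So $Z$ is locally the flow-out of $Z\cap\Sigma$, and symplectic reduction shows that $Z\cap\Sigma$ is involutive in $\Sigma$.

Take an irreducible component of its germ. A prime ideal of convergent power series remains prime in the formal completion. We obtain a prime ideal $\mathfrak p$ of formal series, stable under $V$ and under the bracket of $\Sigma$.

Let $q_i,r_i$ be coordinates with eigenvalues $\lambda_i,1-\lambda_i$. The monomial $q^\alpha r^\beta$ has eigenvalue $|\beta|+(\alpha-\beta)\cdot\lambda$. By (ii), this determines $|\beta|$ and $\alpha-\beta$, and hence the degree. There are thus no resonances, and by Poincaré's formal linearization theorem we may assume that $V$ is linear in $(q,r)$. We record three consequences.

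- We have $\omega=\sum_ic_i\,dr_i\wedge dq_i$ with constants $c_i\neq0$, because $\omega$ has eigenvalue $1$.
- A monomial divisible by no product $q_ir_i$ is alone in its eigenspace.
- The ideal $\mathfrak p$ contains all eigencomponents of its elements. This holds modulo each power of the maximal ideal by linear algebra, and ideals are closed.

Let $\mathcal T$ be the set of coordinates lying in $\mathfrak p$. It contains at most one of each pair $q_i,r_i$, since their bracket is a unit. Extend it to a set $\mathcal T'$ containing exactly one of each pair.

Then $\mathfrak p\subset(\mathcal T')$. Otherwise some element of $\mathfrak p$ has a monomial free of $\mathcal T'$. That monomial is alone in its eigenspace, so it lies in $\mathfrak p$. By primality one of its variables lies in $\mathcal T$, a contradiction.

So $\mathcal T'$ defines a formal $V$-invariant Lagrangian submanifold of $Z\cap\Sigma$. By (iii), it is a graph $\eta=\eta(y)$ with symmetric Jacobian. Invariance says that $U(y)=G(y,\eta(y))$ has gradient $\eta(y)$. Hence
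$$h(y,U,\nabla U)=0. \tag{6}$$

We can arrange that $U\ne0$. If there are several choices of $\mathcal T'$, they give different series $U$. If there is only one, then $\mathfrak p=(\mathcal T')$ and $\dim Z=d$, so $U=0$ would imply $Z=\{\xi=0\}$.

**Step 4: Show that the solution is transcendental.** We claim that the $2d'$ series $y_i,\partial_iU$ are algebraically independent over $\mathbb C$. This gives $\dim(Z\cap\{x_d=1\})\ge2d-2$ and finishes the proof.

Write $z=y-y_0$ and
$$U=u_0+\eta_0\cdot z+\tfrac12z^TSz+\sum_{j\ge3}U_j,$$
with $U_j$ homogeneous of degree $j$. Let $\Gamma z$ be the linear part of $G_\eta(y,\nabla U)$. For $j\ge3$, equation (6) gives
$$(\Gamma z\cdot\nabla-1)U_j=\text{an expression in the earlier terms}. \tag{7}$$
The eigenvalues of $\Gamma$ consist of one from each pair $\lambda_i,1-\lambda_i$. By (ii), all operators in (7) are invertible. So the coefficients of $U$ are rational functions over $\mathbb Q$ of $(D,b,y_0,u_0,\eta_0,S)$. These functions are regular wherever $h_u\ne0$ and the operators in (7) are invertible. By uniqueness and $U\ne0$, we have $(u_0,\eta_0,S)\neq0$.

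These data satisfy (5) and the quadratic part of (6), which are linear equations in $(D,b)$. We divide their solutions into families.

- *The family $(u_0,\eta_0)\ne0$.* The quadratic part contains $\xi\cdot\nabla_y^2b$, which can be prescribed freely. So it adds as many independent equations as $S$ has free entries.
- *The family $(u_0,\eta_0)=0$, $\operatorname{rank}S=k$, for $1\le k\le d'$.* The quadratic part has the form $(Sz)\cdot(Cz)$. The matrix $C$ can be prescribed freely through $\nabla a(y_0)$. These quadratic forms make up the tangent space at $S$ to the irreducible variety of symmetric matrices of rank $k$. So the number of added equations is the dimension of that variety.

Each family is therefore an irreducible vector bundle of dimension $\dim\mathcal P$. The absence of a polynomial relation of a given degree among $y,\nabla U$ means that some minor formed from Taylor coefficients is nonzero. By (G), it suffices to find in each family one example with $h_u\ne0$, invertible operators (7), and algebraically independent $y,\nabla U$.

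Take $D=0$, $c=-1$ and $y_0=0$, so that (6) reads $a\cdot\nabla U=U$. The transcendental function
$$g(s)=\frac s{1-s}\exp\Big(\frac s{1-s}\Big)=s+O(s^2)$$
satisfies $s(1-s)^2g'=g$. Put $g_i=g(y_i)$. The $2d'$ functions $y_i,g_i$ are algebraically independent.

For the first family, take $a_i=y_i(1-y_i)^2$ and $U=\sum_ig_i$. The operator in (7) is multiplication by $j-1$, and $a_i\partial_iU=g_i$.

For the family of rank $k$, take $a_i=\frac12y_i(1-y_i)^2$ and
$$U=g_1^2+\dots+g_{k-1}^2+(g_k+\dots+g_{d'})^2 .$$
The operator in (7) is multiplication by $j/2-1\neq0$. Here $a_i\partial_iU$ equals $g_i^2$ for $i<k$, and $g_i(g_k+\dots+g_{d'})$ for $i\ge k$. The latter expressions sum to $(g_k+\dots+g_{d'})^2$.

In both cases, every $g_i$ is algebraic over $\mathbb C(y,\nabla U)$. This field therefore has transcendence degree $2d'$, as required. ∎

## C Rank analysis

**Step 1: Prove Lemma 4.** Consider the convex functions
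$$K_R(\xi)=R^{-m-1}\log\int e^{R^m\xi\cdot x}p(x)\,dx .$$
By Lemmas 1 and 2, $\int e^{\epsilon|x|^{m+1}}p<\infty$. Young's and Jensen's inequalities then bound $K_R$ locally uniformly for $R\geq1$. Along a sequence $R\to\infty$, the functions converge to a finite convex function $K$.

Fix a point $\xi$ where $K$ is differentiable. Let $x$ have density proportional to $e^{R^m\xi\cdot x}p$, and put $z=x/R-\nabla K(\xi)$. Then
$$R^{-m-1}\log\mathbb E\,e^{\pm sR^{m+1}z_i}=K_R(\xi\pm se_i)-K_R(\xi)\mp s\,\partial_iK(\xi).$$
Given $\delta>0$, the right side is at most $s\delta$ for a small $s>0$ and all large $R$ in the sequence. So $\mathbb P(|z_i|>\delta+y)\le2e^{-sR^{m+1}y}$ for $y\geq0$, and $z\to0$ in all moments.

Let $P$ be a polynomial operator of weight $w\ge1$ with $|Pp|\le C(1+|x|)^{w-1}p$. Integrate $Pp$ against $e^{R^m\xi\cdot x}$, integrate by parts, and divide by $R^w\int e^{R^m\xi\cdot x}p$. In the limit,
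$$(\operatorname{sym}P)(\nabla K(\xi),\xi)=0. \tag{8}$$

Let $J$ be the span of the weighted homogeneous polynomials $F$ with $F(\nabla K(\xi),\xi)=0$ for almost every $\xi$. It is a homogeneous radical ideal, and $\xi_1\notin J$. Lemma 2 and (8) give $H\in J$.

By Alexandrov's theorem, $\nabla K$ has a symmetric derivative $S$ almost everywhere. For $F,G\in J$, differentiation gives $F_\xi=-SF_x$ and $G_\xi=-SG_x$ at $(\nabla K(\xi),\xi)$. Hence $\{F,G\}\in J$.

Each minimal prime $\mathfrak q$ of $J$ is also closed under the bracket. Indeed, choose $e\notin\mathfrak q$ lying in all the other minimal primes. For $F,G\in\mathfrak q$ we have $eF,eG\in J$, and $\{eF,eG\}\equiv e^2\{F,G\}$ modulo $\mathfrak q$.

Some minimal prime does not contain $\xi_1$. By Lemma 3 it equals $(H)$, so $J=(H)$. Finally, multiply $T$ on the left by a nonconstant common denominator and apply (8). This proves Lemma 4.

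**Step 2: Commute a second equation with $\mathcal L^*$.** We turn to Theorem 1. Call an operator *reduced* if it has order at most one in $\partial_d$. Since $H$ has degree two in $\xi_d$, it does not divide the symbol of any nonzero reduced operator.

Write the coefficient of $\partial_d^2$ in $Q$ as $D_{dd}\,r(x)$. Lemma 4 gives $r\ne0$. The operator $T=\mathcal L^*-r^{-1}Q$ is reduced and satisfies $Tp=\mathcal L^*p$. By Lemmas 2 and 4, either $T=0$ or $\operatorname{wt}T\le0$. Let $\kappa=\operatorname{sym}T$ if this symbol is a nonzero constant, and let $\kappa=0$ otherwise. We shall prove that $T_1=T-\kappa$ vanishes.

Suppose not. Then $\tau=\operatorname{sym}T_1$ is nonconstant and homogeneous of weight $w\le0$, so it is not a polynomial. Define
$$T_{k+1}=[\mathcal L^*,T_k]+T_kT_1 .$$
By induction, $T_kp=(\mathcal L^*-\kappa)^kp$ on $\{r\ne0\}$. Thus $|T_kp|\le C_kp$.

A commutator with $\mathcal L^*$ raises the weight by at most $m-1$, and acts on the top part as $-X_H$. Multiplication by $T_1$ does not raise the weight. So $T_{k+1}$ has weight at most $w+k(m-1)$, and its part of that weight has symbol $(-X_H)^k\tau$. Choose $k$ with $w+k(m-1)>0$. Either $X_H^k\tau=0$ or Lemma 4 applies. In both cases,
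$$H\ \text{divides}\ X_H^k\tau . \tag{9}$$

**Step 3: Examine a pole.** Write $\tau=F/(\ell^js)$ with $j\ge1$. Here $F(x,\xi)$ and $s(x)$ are polynomials, and $\ell(x)$ is homogeneous, irreducible over $\mathbb C$, and divides neither of them. Then
$$\ell^{j+k}s^{k+1}X_H^k\tau\equiv(-1)^kj(j+1)\cdots(j+k-1)\,F\,(sX_H\ell)^k\pmod\ell .$$
The left side is a polynomial. By (9), it is divisible by $H$ in $\mathbb C[x,\xi]$, because $H$ has a constant leading coefficient in $\xi_d$.

Now work over the function field of $\{\ell=0\}$. There $F$ is nonzero and of degree at most one in $\xi_d$, so $H$ does not divide it. Also $X_H\ell$ has degree exactly one in $\xi$. Hence $X_H\ell$ divides $H$. In the variable $v=2D\xi+b$, this says that
$$v\cdot\nabla\ell\quad\text{divides}\quad 4H=v^TD^{-1}v-b^TD^{-1}b .$$

Therefore $b^TD^{-1}b$ vanishes on $\{\ell=0\}$, and the form $v^TD^{-1}v$ is reducible. The latter forces $d=2$. Then $\ell$ is linear, and $\{\ell=0\}$ is an isotropic line of $D^{-1}$. It is spanned by a vector $x_0$ algebraic over $\mathbb Q(D)$. The relation $b(x_0)^TD^{-1}b(x_0)=0$ contradicts Assumption 1(2). So $T_1=0$.

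**Proof of Theorem 1.** Steps 2 and 3 give $Q=r(\mathcal L^*-\kappa)$, so $\mathcal L^*p=\kappa p$. Since $p$ has all moments, integration gives $\kappa=0$. Thus $p=\pi$ by Lemma 1.

If $Q=\mathcal L_\zeta^*$, then $\mathcal Lr=Q^*1=0$. Hence
$$0=\int\mathcal L(r^2)\,\pi=2\int\nabla r^TD\nabla r\;\pi,$$
and $r$ is constant. ∎

**Proof of Theorem 2.** The function $\rho\mapsto(\phi*\mathcal L_\zeta^*p)(\rho)$ is real analytic. The Fourier transform of $\phi$ has no zeros, so this function vanishes identically only if $\mathcal L_\zeta^*p=0$.

(a) For a snapshot $p\neq\pi$, Theorem 1 shows that the columns of (2) are values of $n$ linearly independent analytic functions. Their determinant at $n$ centers is a nonzero analytic function, so it is almost surely nonzero.

The average $\frac12(p_t+p_{t'})$ is a snapshot at time $t$ from a mixed initial law. If it equaled $\pi$, evolution over time $t'-t$ would reverse the sign of $p_t-\pi$. This contradicts convergence to $\pi$, so the same argument applies to the trapezoidal block.

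(b) The map $t\mapsto B[p_t]$ is continuous on $[0,T]$, and $p_t\neq\pi$ for small $t>0$. As $\Delta t\to0$,
$$\Delta t\,\overline A^T\overline A\to\Big(\sum_l\beta_l\Big)^2\int_0^TB[p_t]^TB[p_t]\,dt,$$
which is positive definite by (a). The matrix $\overline A$ has $O(1/\Delta t)$ bounded entries. So both factors in $\overline A^\dagger=(\Delta t\,\overline A^T\overline A)^{-1}(\Delta t\,\overline A^T)$ are bounded in the $\infty$-norm.

(c) We have $B[\pi]\zeta^\star=0$, and the argument of (a) applies on a complement of $\mathbb R\zeta^\star$. This identifies the kernel. Minimality of $\hat\zeta$ gives $|B[\pi]\hat\zeta|\le2\|\widehat B-B[\pi]\|$. The right side has expectation $O(N^{-1/2})$, since the sampled functions are bounded. Divide by the smallest nonzero singular value of $B[\pi]$. ∎

## D The one-dimensional case

We prove Proposition 1. Suppose that $\zeta\ne0$ and $\mathcal L_\zeta^*p=0$, where $p=p_t$. Then $(D_\zeta p)'-\mu_\zeta p$ is constant. Testing against cutoffs $\chi(x/R)$ with $R\to\infty$ shows that the constant is zero. Hence $D_\zeta\not\equiv0$, and $p'/p$ is rational.

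We next show that $p$ is entire. The density $\pi$ is the exponential of a polynomial. On $L^2(\pi)$, the operator $-\mathcal L$ is unitarily equivalent to a Schrödinger operator with a confining polynomial potential. It therefore has an orthonormal eigenbasis $e_k$, with eigenvalues satisfying $\sum_ke^{-s\lambda_k}<\infty$ for all $s>0$.

Each $e_k$ solves an ordinary differential equation without finite singular points, so it is entire. Interior estimates bound $e_k(0)$ and $e_k'(0)$ polynomially in $\lambda_k$. Gronwall's inequality for $(\sqrt{1+\lambda_k}\,e_k,\,e_k')$ then gives $|e_k|\le Ce^{C\sqrt{\lambda_k}}$ on each complex disc. Since $p_{t/2}/\pi$ is bounded, we have $p/\pi=\sum_kc_ke^{-\lambda_kt/2}e_k$ with bounded $c_k$. This series converges locally uniformly on $\mathbb C$.

An entire function with rational logarithmic derivative is a polynomial times the exponential of a polynomial. So $p/\pi$ has this form, with real polynomials. By Lemma 2, it lies between two positive constants on $\mathbb R$, so it is constant. Thus $p=\pi$, a contradiction. The proofs of Theorem 2(a) and (b) now apply unchanged. ∎
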